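# Minimax Bayes estimation in nonparametric regression with unequally spaced data

Claude

*Autonomous unpublished manuscript*

A regression function is observed with error at $n$ points of $[0,1]$. For a fixed $k$, its prior is known only to give the $k$th divided differences mean zero and an expected sum of squares at most $\rho\sim\rho^*n$. For equally spaced points, the minimax Bayes risk of linear estimators is known, and is of order $n^{1/(2k+1)}$. Its dependence on the design is studied here. If $1/p$ is integrable, the quantiles of a density $p$ give the same asymptotic risk as equal spacing, but a random sample from $p$ multiplies the risk by $(1+1/k)^{1/(2k+1)}$. Independent gaps with a power tail of index $1<\alpha<2$ raise the order to $n^{1/(\alpha k+1)}$, and the worst designs have order $n^{1/(k+1)}$. Among designs with no gap above $n^{-\theta}$, where $1/(2k+1)<\theta<1$, the smallest asymptotic risk is found with its exact constant. It improves on equal spacing by a factor of order $(\log n)^{2k/(2k+1)}$.

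*Key words and phrases.* Minimax estimates, Bayes estimates, divided differences, random design, homogenization.

## 1. Introduction

Consider the model

$$Y_i=f(t_i)+\varepsilon_i,\qquad 0\le t_1<\cdots<t_n\le1 .$$

The errors have mean zero and variance $\sigma^2$, and are uncorrelated with one another and with $\mathbf f=(f(t_1),\dots,f(t_n))^t$. Let $A\mathbf f$ be the vector of divided differences $f[t_i,\dots,t_{i+k}]$, $1\le i\le n-k$. Heckman and Woodroofe (1991) describe smoothness by the class $\Omega$ of priors that have finite second moments and satisfy $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$. They find the estimator that attains

$$R_n=\min_{\hat{\mathbf f}\text{ linear}}\ \max_{\text{priors in }\Omega}E\|\hat{\mathbf f}-\mathbf f\|^2 .$$

The class and the estimator are defined for every design, but they evaluate $R_n$ asymptotically only for $t_i=i/n$. In that case, with $\rho/n\to\rho^*$, the risk is asymptotic to

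$$R_n^0=\frac{k\sigma^2}{k+1}\left\{\frac{(k+1)!\,(k-1)!\,(2k+1)\,\rho^*n}{\pi^{2k}\sigma^2}\right\}^{1/(2k+1)} .$$

Divided differences are meant to cope with unequal spacing, so it is natural to ask what happens to $R_n$ when the spacing is unequal. The theory of Sobolev classes suggests that the constant should depend on the design density, and that regular and random designs with the same density should behave alike. For $\Omega$, the opposite is true. Under mild conditions the density drops out, while the local irregularity of the gaps remains.

The role of the gaps can be seen informally. Put

$$h_i=(t_{i+k}-t_i)/k .$$

The change in $f^{(k-1)}$ across a stretch of the design is about $k!\sum h_i(A\mathbf f)_i$. For a given change, $\|A\mathbf f\|^2$ is smallest when $(A\mathbf f)_i$ is proportional to $h_i$, and it is then inversely proportional to $\sum h_i^2$. Thus the class allows more variation where the gaps are uneven.

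Section 2 reduces the problem to counting eigenvalues on blocks of the design. Section 3 gives the limiting risk for regular and random designs, including heavy-tailed gaps. Section 4 gives the order of the largest risk and, under a bound on the gaps, the exact asymptotic value of the smallest. It also establishes asymptotic normality for every $k$ when the gaps are small enough. Related work is discussed in Section 5.

Throughout, $k\ge1$ and $\sigma^2$ are fixed, and $\rho/n\to\rho^*\in(0,\infty)$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the design. When the design is random, $R_n$ is computed conditionally on it.

## 2. The risk for a general design

In this section the $t_i$ may be any increasing real numbers. Let $D=k!A$. If $f$ is smooth, then $(D\mathbf f)_i=f^{(k)}(x)$ for some $x\in[t_i,t_{i+k}]$. Let $d_1\le\cdots\le d_n$ be the eigenvalues of $(D^tD)^{1/2}$, and put $r=(k!)^2\rho/\sigma^2$ and $r^*=(k!)^2\rho^*/\sigma^2$.

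Theorem 1 of Heckman and Woodroofe (1991) states the following. Let $a$ solve $\sum d_j(a-d_j)_+=r$. The minimax linear estimator multiplies the component of $\mathbf Y$ along the $j$th eigenvector by $(1-d_j/a)_+$, and $R_n=\sigma^2\sum(1-d_j/a)_+$.

Write $a=\hat b^k$. For $b>0$, let $N(b)=\#\{j:d_j\le b^k\}$ and

$$V(b)=\sum_j(1-d_j/b^k)_+^2=\int_0^1 2ku^{k-1}(1-u^k)N(bu)\,du .\tag{1}$$

Differentiation in $b$ shows that

$$R_n=\sigma^2\min_{b>0}\{V(b)+r/b^{2k}\},\tag{2}$$

with the minimum at $\hat b$. Note that $V$ is nondecreasing and $V\le N$.

**LEMMA 1.** *Let $J_n=n/b_n^{2k}$. Suppose that $N(xb_n)/J_n\to\nu x^\gamma$ for every $x>0$, where $\nu\ge0$ and $\gamma>0$. Then*

$$\frac{R_n}{\sigma^2J_n}\to\inf_{x>0}\left\{\frac{2k^2\nu x^\gamma}{(k+\gamma)(2k+\gamma)}+\frac{r^*}{x^{2k}}\right\}.$$

**PROOF.** By (1) and dominated convergence, $V(xb_n)/J_n$ tends to the first term in braces. This gives the upper bound. Both terms in (2) are nonnegative and monotone in $b$, so the lower bound follows by using a fine finite grid of values of $x$. □

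A *block* $B$ is a set of consecutive indices, regarded as a design in its own right. Let $m_B$ be its size, $\ell_B$ the distance between its extreme points, and $N_B$ its counting function, with $N_B=m_B$ if $m_B\le k$. Put $W_B=\sum h_i^2$, summed over those $i$ for which both $i$ and $i+k$ belong to $B$.

Number the points of $B$ from 1, and let $P_i$ be the polynomial of degree less than $k$ that interpolates $f$ at $t_i,\dots,t_{i+k-1}$. The difference $P_{i+1}-P_i$ vanishes at $t_{i+1},\dots,t_{i+k-1}$, and its coefficient of degree $k-1$ is $kh_i(A\mathbf f)_i$. Summing these differences gives

$$f(t_j)-P_1(t_j)=\sum_iH_{ji}(D\mathbf f)_i,\qquad H_{ji}=\frac{h_i\,1\{j\ge i+k\}}{(k-1)!}\prod_{l=1}^{k-1}(t_j-t_{i+l}).\tag{3}$$

Let $N_B^0(b)$ be the number of singular values of $H$ that are at least $b^{-k}$.

**LEMMA 2.** *For every block, $N_B^0\le N_B\le N_B^0+k$. If the design is divided into $M$ blocks, then*

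$$0\le\sum_BN_B(b)-N(b)\le k(M-1).$$

**PROOF.** By (3), $H$ inverts $D$ on the subspace of vectors whose first $k$ components vanish. This subspace has codimension $k$, and the first statement follows by interlacing. Dividing the design deletes at most $k(M-1)$ rows of $D$, so the second also follows by interlacing. □

**LEMMA 3.** *For every block,*

$$N_B(b)\le C\{1+b\,(m_B\ell_B^{2k-2}W_B)^{1/(2k)}\}\le C\{1+b\,(m_BW_B)^{1/2}\},\tag{4}$$

$$N_B(b)\le C\{1+(m_B\ell_B^{2k}b^{2k})^{1/(2k+1)}\}.\tag{5}$$

**PROOF.** Drop the subscript $B$, and assume that $m>k$. Given an integer $M\le m$, divide $B$ into at most $3M$ blocks $B'$ with

$$m_{B'}\le2m/M,\qquad \ell_{B'}\le\ell/M,\qquad W_{B'}\le W/M.$$

For the last requirement, cut after each index at which the partial sum of the $h_i^2$ first exceeds a multiple of $W/M$. The term that crosses the multiple then belongs to no $B'$.

By (3), the sum of the squared entries of $H$ on $B'$ is at most

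$$m_{B'}\ell_{B'}^{2k-2}W_{B'}\le2m\ell^{2k-2}W/M^{2k}.$$

If this is less than $b^{-2k}$, Lemma 2 gives $N_B(b)\le3kM$. That bound is trivial for $M>m$, so the first inequality in (4) follows. The second holds because $\ell\le k\sum h_i\le k(mW)^{1/2}$.

Finally, $\sum h_i\le\ell_{B'}$ on each $B'$, so $W_{B'}\le\ell_{B'}^2$. The sum of squared entries is therefore also at most $2m\ell^{2k}/M^{2k+1}$, which gives (5). □

**LEMMA 4.** *Consider blocks of size $m\to\infty$, with positive scale factors $L$ and $U$ depending on $m$. Suppose that*

$$\max_{j\le m}|(t_j-t_1)/L-qj/m|\to0$$

*for some $q\ge0$, and that the measure with masses $h_i^2/U$ at the points $i/m$ converges weakly to a finite measure $\omega$ on $[0,1]$. Then each singular value of $(mL^{2k-2}U)^{-1/2}H$ converges to the corresponding singular value of the operator $\mathcal K:L^2(\omega)\to L^2[0,1]$ given by*

$$\mathcal Kg(u)=\frac{q^{k-1}}{(k-1)!}\int_{[0,u)}(u-v)^{k-1}g(v)\,\omega(dv),$$

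*where $q^0=1$.*

**PROOF.** The matrix $(mL^{2k-2}U)^{-1}HH^t$ has the same nonzero eigenvalues as the integral operator on $L^2[0,1]$ with kernel

$$(L^{2k-2}U)^{-1}(HH^t)_{\lceil mu\rceil,\lceil mu'\rceil}.$$

By (3), these kernels are uniformly bounded, and they converge to the kernel of $\mathcal K\mathcal K^*$ unless $\min(u,u')$ is an atom of $\omega$. The operators therefore converge in Hilbert–Schmidt norm. □

## 3. Regular and random designs

Let $q_n(u)=nh_i$ for $(i-1)/n<u\le i/n$ and $i\le n-k$, and let $q_n(u)=0$ otherwise. The first theorem concerns designs whose gaps have stable first and second moments over windows of about $n^{2k/(2k+1)}$ observations.

**THEOREM 1.** *Let $b_n=n^{1/(2k+1)}$, and suppose that $\sup_n\int q_n^2<\infty$. Suppose also that there are functions $q$ and $w$ such that, for every $x>0$,*

$$b_n\int_u^{u+x/b_n}q_n\to xq(u),\qquad b_n\int_u^{u+x/b_n}q_n^2\to xw(u)\tag{6}$$

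*in measure on $[0,1]$. Then*

$$R_n/R_n^0\to\Lambda^{2k/(2k+1)},\qquad\text{where }\Lambda=\int_0^1q^{1-1/k}w^{1/(2k)}\,du .$$

**PROOF.** By Lemma 1 with $\gamma=1$ and $\nu=\Lambda/\pi$, it suffices to show that $N(xb_n)/b_n\to x\Lambda/\pi$. Passing to subsequences, we may assume that (6) holds almost everywhere for all rational $x$, and hence, by monotonicity, for all $x$.

Fix $x$ and a large number $\lambda$, and put $m=\lfloor\lambda n/b_n\rfloor$. Let $B(u)$ consist of the $m$ indices following $\lceil nu\rceil$, truncated at $n$. Since $\sum h_i^2=O(1/n)$, (4) shows that every block of at most $m$ points has $N_B(xb_n)=o(b_n)$. Apply Lemma 2 to each of the $m$ shifted partitions into blocks of size $m$, and average. This gives

$$\left|N(xb_n)-\frac nm\int_0^1N_{B(u)}(xb_n)\,du\right|\le\frac{kn}m+o(b_n).\tag{7}$$

Next, fix $u<1$ at which (6) holds. The partial sums of $(n/m)h_i$ and $(n^2/m)h_i^2$ along $B(u)$ converge uniformly to linear functions with slopes $q(u)$ and $w(u)$. In particular, $h_i=o(m/n)$ uniformly on $B(u)$. Since

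$$\Big|t_j-t_i-\sum_{l=i}^{j-1}h_l\Big|\le k(h_i+h_j),$$

Lemma 4 applies with $L=m/n$, $U=m/n^2$ and $\omega(dv)=w(u)\,dv$. Here $(mL^{2k-2}U)^{1/2}=(m/n)^k$. The limiting singular values are $q(u)^{k-1}w(u)^{1/2}s_j$, where the $s_j$ are the singular values of $k$-fold integration on $[0,1]$.

That operator differs by one of rank at most $k+1$ from the periodic operator whose nonzero singular values are $(2\pi|l|)^{-k}$, $l=\pm1,\pm2,\dots$. Hence $\#\{j:s_j\ge y^{-k}\}$ is within $C$ of $y/\pi$ for all $y>0$. By Lemma 2, every limit point of $N_{B(u)}(xb_n)$ is therefore within $C$ of

$$\lambda x\,q(u)^{1-1/k}w(u)^{1/(2k)}/\pi ,$$

where $C$ depends only on $k$.

Finally, $\int_0^1W_{B(u)}\,du\le(m/n^2)\int q_n^2$. By (4), the functions $N_{B(u)}(xb_n)$ are bounded in $L^2(du)$, and so are uniformly integrable. It follows from (7) that every limit point of $N(xb_n)/b_n$ is within $C/\lambda$ of $x\Lambda/\pi$. Let $\lambda\to\infty$. □

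**REMARK.** The Schwarz inequality gives $w\ge q^2$. If $t_n-t_1\to1$, then $\int q=1$, and so $\Lambda\ge1$. Thus no design that spans the interval and satisfies the conditions of Theorem 1 improves asymptotically on equal spacing.

For positive random variables $g_1,g_2,\dots$, write $S_i=g_1+\cdots+g_i$.

**COROLLARY.** *Let $p$ be a density on $[0,1]$ with quantile function $G$.*

(a) *If $\int_0^11/p<\infty$ and $t_i=G(i/(n+1))$, then $R_n/R_n^0\to1$.*

(b) *If $\int_0^11/p<\infty$ and the $t_i$ are the order statistics of a sample from $p$, then*

$$R_n/R_n^0\to(1+1/k)^{1/(2k+1)}\quad\text{in probability.}$$

(c) *Let $p$ be continuous and positive, and let the $g_i$ be stationary and ergodic, with mean one and finite variance. If $t_i=G(S_i/S_{n+1})$, then $R_n/R_n^0\to\chi^{1/(2k+1)}$ in probability, where $\chi=E(S_k^2)/k^2$.*

**PROOF.** In all three cases, $t_i=G(u_i)$ with $u_i=S_i/S_{n+1}$. In (a), $g_i=1$ and $\chi=1$. In (b), the $g_i$ are independent standard exponentials and $\chi=1+1/k$. The function $G$ is absolutely continuous, and $\int(G')^2=\int1/p<\infty$.

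For $\phi\in L^2[0,1]$, let $q_n[\phi]$ be the step function with values $(n/k)\int_{u_i}^{u_{i+k}}\phi$, so that $q_n=q_n[G']$. Suppose first that $\phi$ is continuous. Since $\max_i|u_i-i/n|\to0$ almost surely, these values are

$$\{\phi(i/n)+o(1)\}(S_{i+k}-S_i)/k,$$

uniformly in $i$. By stationarity and the mean ergodic theorem, (6) holds for $q_n[\phi]$ in $L^1(du)$, in probability, with $q=\phi$ and $w=\chi\phi^2$. Likewise, $\int q_n[\phi]^2\to\chi\int\phi^2$ in probability.

In cases (a) and (b), these conclusions extend to all $\phi\in L^2$. By the Schwarz inequality,

$$\int q_n[\phi]^2\le\frac n{k^2}\int_0^1\phi(u)^2\sum_{i:\,u_i\le u<u_{i+k}}(u_{i+k}-u_i)\,du .$$

The sum has at most $k$ terms. Each is at most the distance between the $k$th neighbours of $u$ on its two sides, with an endpoint of $[0,1]$ replacing a missing neighbour. That distance has expectation at most $2k/(n+1)$. Hence $E\int q_n[\phi]^2\le2\int\phi^2$. Since $q_n[\phi]$ is linear in $\phi$, the extension follows by approximating $\phi$ with continuous functions.

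Thus every subsequence has a further subsequence along which Theorem 1 applies almost surely, with $q=G'$ and $w=\chi(G')^2$. Then $\Lambda=\chi^{1/(2k)}\int G'=\chi^{1/(2k)}$. □

Random sampling therefore increases the asymptotic risk by 26% when $k=1$ and by 8% when $k=2$, for every density in (b). When the gaps have infinite variance, the rate itself can change.

**THEOREM 2.** *Let the $g_i$ be positive, independent and identically distributed, with mean one. Suppose that $P(g_1>y)\sim c_0y^{-\alpha}$ as $y\to\infty$, where $c_0>0$ and $1<\alpha<2$. If $t_i=S_i/S_{n+1}$, then*

$$R_n/n^{1/(\alpha k+1)}$$

*converges in probability to a finite positive constant, which depends only on $k,\alpha,c_0,\rho^*$ and $\sigma^2$.*

**PROOF.** Let $\gamma=k/(k-\tfrac12+1/\alpha)$, and let $\tilde N$ be the counting function of the design $S_1,\dots,S_n$. We first show that, for some $0<\nu<\infty$,

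$$\tilde N(\epsilon)/(n\epsilon^\gamma)\to\nu\quad\text{in probability}\tag{8}$$

whenever $\epsilon\to0$ and $n\epsilon^\gamma\to\infty$.

Fix $\lambda$, and divide this design into blocks of size $m=\lfloor\lambda\epsilon^{-\gamma}\rfloor$. The gaps within the complete blocks form independent, identically distributed vectors. In one block, the law of large numbers gives the first condition of Lemma 4, with $L=m$ and $q=1$.

For the second condition, take $U=m^{2/\alpha}$. The cross products in $\sum h_i^2$ have total expectation $O(m)=o(U)$, and each $g_i^2$ away from the ends appears $k$ times with coefficient $k^{-2}$. By the stable limit theorem [Resnick (2007), Chapter 7], the measure in Lemma 4 converges in distribution to

$$\omega=k^{-1}\sum_ly_l^2\,\delta_{v_l},$$

where the $(v_l,y_l)$ form a Poisson process on $[0,1]\times(0,\infty)$ with intensity $c_0\alpha y^{-\alpha-1}dv\,dy$.

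Let $Z(\lambda)$ be the number of singular values of the corresponding $\mathcal K$ that are at least $\lambda^{-k/\gamma}$. Since $(mL^{2k-2}U)^{1/2}=m^{k/\gamma}$, Lemma 4 and the Skorokhod representation show that $N_B^0(\epsilon)$ converges in distribution to $Z(\lambda)$, for all but countably many $\lambda$.

By (4),

$$N_B(\epsilon)\le C+C\lambda^{1/\gamma}(\ell_B/m)^{1-1/k}(W_B/U)^{1/(2k)} .$$

Here $\ell_B/m$ is bounded in $L^1$. Also, $W_B$ is at most the sum of the $g_i^2$ in the block, and truncating these gaps at $m^{1/\alpha}$ shows that $E(W_B/U)^s$ is bounded for $s<\alpha/2$. Take $1/2<s<\alpha/2$. Then $1-1/k+1/(2ks)<1$, so Hölder's inequality bounds a moment of $N_B(\epsilon)$ of order greater than one.

The weak law of large numbers therefore applies to the blocks. By Lemma 2, the incomplete block contributes $O_p(1)$, and

$$\left|\frac{\tilde N(\epsilon)}{n\epsilon^\gamma}-\frac{EZ(\lambda)}\lambda\right|\le\frac k\lambda+o_p(1).$$

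The first ratio does not depend on $\lambda$. Hence $EZ(\lambda)/\lambda$ has a finite limit $\nu$ as $\lambda\to\infty$ through the permitted values, (8) holds, and $\nu\ge\{EZ(\lambda)-k\}/\lambda$. Since $\omega$ has infinitely many atoms, $\mathcal K$ has infinite rank. Thus $EZ(\lambda)\to\infty$, and $\nu>0$.

Now $N(b)=\tilde N(b/S_{n+1})$ and $S_{n+1}/n\to1$. Put $b_n=n^{\gamma/(2k+\gamma)}$, so that

$$J_n=n/b_n^{2k}=n(b_n/n)^\gamma=n^{1/(\alpha k+1)} .$$

By (8) and monotonicity, $N(xb_n)/J_n\to\nu x^\gamma$ in probability. Lemma 1, applied along almost surely convergent subsequences, completes the proof. □

## 4. The worst and the best designs

Let $\mathcal T_n(\theta)$ be the set of designs for which $t_1$, $1-t_n$ and all the gaps $t_{i+1}-t_i$ are at most $\delta=n^{-\theta}$. Some restriction is needed in studying the smallest risk, since $R_n$ tends to $k\sigma^2$ when all the points are drawn together.

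Lower bounds will use the following consequence of the variational characterization of eigenvalues. Suppose that several subspaces have disjoint supports, that their images under $D$ also have disjoint supports, and that $\|D\mathbf f\|\le b^k\|\mathbf f\|$ on each. Then $N(b)$ is at least the sum of their dimensions.

**THEOREM 3.** *The supremum of $R_n$ over all designs in $[0,1]$ is of exact order $n^{1/(k+1)}$. If $1/(k+1)\le\theta<1$, the supremum over $\mathcal T_n(\theta)$ is of exact order $n^{(2-\theta)/(2k+1)}$.*

**PROOF.** For any design, (2) and (5) with $b^{2k}=n^{k/(k+1)}$ give $R_n\le Cn^{1/(k+1)}$.

Let $J=(n^2\delta)^{1/(2k+1)}$. On $\mathcal T_n(\theta)$ we have $\sum h_i^2\le\delta$, so (2) and the first inequality in (4), with $b^{2k}=n/J$, give $R_n\le CJ$. The two orders in the theorem agree at $\theta=1/(k+1)$. It therefore remains to find a design in $\mathcal T_n(\theta)$ with $R_n\ge cJ$.

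Divide $[0,1]$ into $Q=\lceil2/\delta\rceil$ cells of length $\eta=1/Q$. Place $\lfloor n/Q\rfloor$ or $\lceil n/Q\rceil$ points in the middle half of each cell. This design belongs to $\mathcal T_n(\theta)$. The condition on $\theta$ gives $J\le Q$, so if $M=2\lceil Q/J\rceil$, then $\ell=M\eta$ is of order $1/J$.

Let $\beta$ be the B-spline of degree $k-1$ with knots $0,1,\dots,k$, and set

$$f=M^{-1}\sum_{s=0}^{M-1}\beta_s,\qquad\beta_s(x)=\beta\big((x-s\eta)/\ell\big).$$

The divided differences of $\beta_s$ of order $k-1$ are bounded by $C\ell^{1-k}$. One of order $k$ vanishes unless its points straddle a knot, in which case they span at least $\eta/2$. Thus $D\boldsymbol\beta_s$ has at most $k(k+1)$ nonzero components, each bounded by $C\ell^{1-k}/\eta$. For large $n$, each cell has at least $k$ points, so different values of $s$ involve different components. Hence

$$\|D\mathbf f\|^2\le CM^{-1}\ell^{2-2k}\eta^{-2}=CM\ell^{-2k}.$$

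Each $\beta_s$ is at least $c$ on $M$ whole cells, so $\sum_jf(t_j)\ge cn\ell$. The support of $f$ contains at most $Cn\ell$ points, and the Schwarz inequality gives $\|\mathbf f\|^2\ge cn\ell$. Therefore

$$\|D\mathbf f\|^2/\|\mathbf f\|^2\le CJ^{2k}/(n\delta)=Cn/J .$$

Translating $f$ by multiples of $(k+2)\ell$ shows that $N(b_0)\ge cJ$, where $b_0^{2k}=Cn/J$. In (2), the first term is at least $cJ$ when $b\ge2b_0$, and the second is at least $cJ$ when $b\le2b_0$. □

The Corollary shows that no fixed density with an integrable reciprocal improves on equal spacing. A density that changes with $n$ can do so, by an unbounded factor.

**THEOREM 4.** *Let $1/(2k+1)<\theta<1$. Then*

$$\inf_{\mathcal T_n(\theta)}R_n\sim\Big(k+\frac12\Big)\sigma^2\left[\frac{2(k!)^2\rho^*n}{\sigma^2\{(1-\theta)\log n\}^{2k}}\right]^{1/(2k+1)} .$$

The proof shows that this value is approached by the quantiles of a density made of many identical two-sided exponential peaks. The lower bound rests on the next lemma. Write

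$$T=\log(n\delta)=(1-\theta)\log n .$$

**LEMMA 5.** *Let $0<\theta<1$, and suppose that $b=b_n$ satisfies $b/T\to\infty$ and $b\delta\to0$. Then, for every sequence of designs in $\mathcal T_n(\theta)$,*

$$V(b)\ge\{1-o(1)\}\,kb/T .$$

**PROOF.** We may assume that $V(b)\le kb/T$. The argument shows that the local number of design points must then rise or fall exponentially along most of the interval. It must therefore have many peaks, and each peak supplies $k$ very small eigenvalues.

Fix $0<\epsilon<1/4$, and put $s=(1-2\epsilon)^{1/k}b$. Let $K\ge1$ be a constant, to be chosen below. Divide $[0,1]$ into $M=\lfloor b/K\rfloor$ cells $I_1,\dots,I_M$ of length $\ell=1/M$. Since $\ell/\delta\to\infty$, the number $m_i$ of points in $I_i$ is at least $\ell/(2\delta)$ for large $n$. Define

$$X_i(z)=\sum_{t_j\in I_i}e^{2zt_j}.$$

Call $I_i$ *good* if $1<i<M$, $m_i\le n\ell T$ and

$$X_{i-1}(z)+X_{i+1}(z)\ge3X_i(z)\quad\text{for all }|z|\le s.\tag{9}$$

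The constants implied by $O(\cdot)$ below may depend on $\epsilon$ and $K$.

*Step 1: only $O(M/T)$ cells are not good.* At most $M/T$ cells have $m_i>n\ell T$. Suppose that (9) fails at $i$ and $z$. Fix a smooth function $0\le\psi\le1$ that equals one on $[0,1]$ and vanishes outside $[-1/2,3/2]$, and let

$$f(x)=e^{zx}\psi(x/\ell-i+1).$$

Since $b\ell\ge K$, Leibniz's rule gives

$$|f^{(k)}(x)|\le s^kf(x)+(C/K)\,b^ke^{zx},$$

with $C$ depending only on $k$ and $\psi$. Each $(D\mathbf f)_j$ is a value of $f^{(k)}$ within $k\delta=o(\ell)$ of $t_j$, and it vanishes unless $t_j\in I_{i-1}\cup I_i\cup I_{i+1}$. Consequently,

$$\|D\mathbf f\|\le s^k\|\mathbf f\|+\{C/K+o(1)\}\,b^k\{X_{i-1}(z)+X_i(z)+X_{i+1}(z)\}^{1/2}.$$

The last sum is less than $4X_i(z)\le4\|\mathbf f\|^2$. Choose $K$ so that $2C/K<\epsilon$. Then $\|D\mathbf f\|\le(1-\epsilon)b^k\|\mathbf f\|$ for large $n$.

For indices $i$ that differ by at least three, the vectors $\mathbf f$ have disjoint supports, and so do the vectors $D\mathbf f$. Each eigenvalue not exceeding $(1-\epsilon)b^k$ contributes at least $\epsilon^2$ to $V(b)$. Hence (9) fails for at most $3V(b)/\epsilon^2=O(M/T)$ cells.

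*Step 2: the counts rise or fall exponentially.* The function

$$\phi_i(z)=\log X_{i+1}(z)-\log X_i(z)$$

increases from $-\infty$ to $\infty$. Its derivative is twice the difference between weighted means of the points in two adjacent cells, and so is at most $4\ell$. Let $z_i$ be its zero.

Suppose that $I_i$ is good and $z_{i-1}\le s$. At $z=\max(z_{i-1},-s)$ we have $\phi_{i-1}(z)\ge0$, so (9) gives $\phi_i(z)\ge\log2$. Thus

$$z_i\le\max(z_{i-1},-s)-(\log2)/(4\ell).$$

Since $s\ell=O(1)$, each maximal string of good cells splits into three parts, any of which may be empty: a *falling run* on which $z_i>s$, then $O(1)$ cells, and then a *rising run* on which $z_i\le-s$.

On a rising run, $X_i(-s)$ is nondecreasing in $i$, so

$$\log m_j\ge\log m_i+2s\ell(j-i-1)\qquad\text{for }i<j.\tag{10}$$

On a falling run, $X_i(s)$ is decreasing, and the mirror image of (10) holds. By Step 1, there are $O(M/T)$ runs, and together they contain $M\{1-O(1/T)\}$ cells.

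*Step 3: there are many peaks.* On good cells, $\log m_i$ lies in a fixed interval of length $T+\log(2T)$. The *foot* of a run is its first cell if it rises and its last cell if it falls. Its *top* consists of the $2k$ cells at the other end.

Consider a run of $v$ cells whose foot contains $e^u$ points. Call it *active at level $y$* if

$$u+\sqrt T\le y\le u+2s\ell(v-2k-1).$$

Its foot then has at most $e^{y-\sqrt T}$ points and, by (10), each cell of its top has at least $e^y$ points. The levels at which the run is active lie in the fixed interval, and have measure at least $2s\ell v-O(\sqrt T)$. Summed over the runs, these measures are at least

$$2s\{1-O(1/T)\}-O(M/\sqrt T)=2s\{1-o(1)\}.$$

Hence, at some level $y$, at least $\{1-o(1)\}2s/T$ runs are active. At least half of them have the same direction. The feet of successive runs among these bound at least $\{1-o(1)\}s/T$ stretches, and each stretch has the top of a run in its interior. Discard the $O(M/T^2)$ stretches that have more than $T^2$ cells.

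*Step 4: each remaining stretch gives $k$ small eigenvalues.* Let $\psi$ now be a smooth function that rises from zero to one in the fourth fifth of the left foot, and returns to zero in the second fifth of the right foot. Choose it with $|\psi^{(l)}|\le C\ell^{-l}$ for $l\le k$. Let $f=P\psi$, where $P\ne0$ is a polynomial of degree less than $k$.

Each complex zero of $P$ is at distance less than $\ell/2$ from at most two cells. So one of the $2k$ cells of the top is at distance at least $\ell/2$ from every zero. Let $\mu$ be the infimum of $|P|$ on that cell. Factoring $P$ shows that $|P^{(l)}|\le C\ell^{-l}T^{2k}\mu$ throughout the stretch.

The component $(D\mathbf f)_j$ vanishes unless $t_j$ lies in one of the two feet. Therefore

$$\|D\mathbf f\|^2\le C\ell^{-2k}T^{4k}\mu^2e^{y-\sqrt T},\qquad\|\mathbf f\|^2\ge\mu^2e^y .$$

Thus $\|D\mathbf f\|\le o(b^k)\|\mathbf f\|$ on a space of dimension $k$, uniformly over the stretches. The spaces for different stretches have disjoint supports, and so do their images under $D$. It follows that $V(b)\ge\{1-o(1)\}ks/T$. Let $\epsilon\to0$. □

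**PROOF OF THEOREM 4.** The function $kb/T+r/b^{2k}$ is minimized at $b_*=(2rT)^{1/(2k+1)}$, where it equals $(k+\tfrac12)b_*/T$. Multiplied by $\sigma^2$, this is asymptotic to the stated expression. The condition on $\theta$ gives $b_*\delta\to0$, so Lemma 5 applies at $xb_*$ for every $x>0$. The lower bound follows from (2) and monotonicity, as in Lemma 1.

For the upper bound, fix $\epsilon>0$, and put $s=(1+\epsilon)b_*$ and $M=\lceil s/T\rceil$. Divide $[0,1]$ into $M$ equal intervals. On the interval with centre $x_0$, let

$$p(x)=\frac{s/M}{1-e^{-s/M}}\;e^{-2s|x-x_0|}.$$

Then $p$ is a density, and $p\ge e^{-T}=1/(n\delta)$ for large $n$. Its quantiles of orders $i/(n+1)$ therefore form a design in $\mathcal T_n(\theta)$.

Put $e_i=1/\{np(t_i)\}$. The function $\log p$ has Lipschitz constant $2s$, and $s\delta\to0$. So $h_i$ and the gaps adjacent to $t_i$ are all $e_i\{1+o(1)\}$, uniformly in $i$.

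Let $B$ be the block of points in one of the $M$ intervals, and suppose that $\mathbf f$ vanishes at the first $k$ points to the right of the centre. Apply (3) from these points to the right-hand end of $B$. There $e_i/e_j=e^{-2s(t_j-t_i)}$, so for $j>i$,

$$0\le H_{ji}\le\{1+o(1)\}\sqrt{e_ie_j}\;\phi(t_j-t_i),\qquad\phi(x)=\frac{x^{k-1}e^{-sx}}{(k-1)!}.$$

On $(0,\infty)$, the function $\phi$ has integral $s^{-k}$ and total variation at most $2s^{1-k}$. Hence the Riemann sums $\sum_{i<j}e_i\phi(t_j-t_i)$ and $\sum_{j>i}e_j\phi(t_j-t_i)$ are at most $\{1+o(1)\}s^{-k}$. Schur's test, with weights $\sqrt{e_i}$, gives $\|H\|\le\{1+o(1)\}s^{-k}$.

The same argument applies in reverse order, from the same $k$ points to the left-hand end. Those points are within $k\delta$ of the centre, so the relation between $e_i$ and $e_j$ changes only by a factor $1+o(1)$. The two applications use disjoint rows of $D$.

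For large $n$, therefore, $\|\mathbf f\|<b_*^{-k}\|D\mathbf f\|$ for all nonzero $\mathbf f$ in a subspace of codimension $k$ on $B$. Thus $N_B(b_*)\le k$, and Lemma 2 gives

$$V(b_*)\le kM\sim(1+\epsilon)kb_*/T .$$

Substitute in (2), and let $\epsilon\to0$. □

Heckman and Woodroofe verify the asymptotic normality of linear functions of $\hat{\mathbf f}$ for $k=1$ and equal spacing. Both restrictions can now be removed.

**THEOREM 5.** *Suppose that, given $f$, the errors are independent with a common fixed distribution. Let the designs belong to $\mathcal T_n(\theta)$, where $1/(k+1)<\theta<1$. Then, given $f$, the standardized distribution of $\mathbf c^t\hat{\mathbf f}$ converges to the standard normal, uniformly over all vectors $\mathbf c$ for which its variance is positive.*

**PROOF.** By Theorem 2 of Heckman and Woodroofe (1991), the conclusion holds if the largest diagonal element of the projection onto the range of the estimator tends to zero. Equivalently, we must show that $\max_i|f(t_i)|\to0$ uniformly over unit vectors $\mathbf f$ in that range.

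Let $b=n^{\theta'}$, where $1/(k+1)<\theta'<\theta$. By Lemma 5, Theorem 3 and (2), we have $V(b)>R_n/\sigma^2\ge V(\hat b)$ for large $n$. Thus $\hat b<b$, and $\|D\mathbf f\|\le b^k$.

Let $I\subset[0,1]$ be an interval of length $1/b$, and let $B$ be the block of points in it. Then $W_B\le\delta/b$. By (3) and the Schwarz inequality, there is a polynomial $P$ of degree less than $k$ with

$$\max_{j\in B}|f(t_j)-P(t_j)|\le b^{1-k}(\delta/b)^{1/2}b^k=(b\delta)^{1/2}.$$

By Markov's inequality for polynomials, $|P|\ge\frac12\max_I|P|$ on a subinterval of length at least $c/b$. This subinterval contains at least $c/(b\delta)$ design points. Since $\|\mathbf f\|=1$, at one of them $|f|\le C(b\delta)^{1/2}$. Hence $\max_I|P|\le C(b\delta)^{1/2}$, and the same bound holds for $|f|$ on $B$. Finally, $b\delta\to0$. □

## 5. Comments

The shrinkage rule in Section 2 is that of Pinsker (1980). For the class $\int(f^{(k)})^2\le\text{const}$, exact regression constants are due to Speckman (1985), Nussbaum (1985) and Golubev and Nussbaum (1990). Brown, Cai, Low and Zhang (2002) prove asymptotic equivalence with white noise for random designs, which explains why random and regular designs behave alike for such classes. The Corollary does not conflict with their result, because $\Omega$ itself depends on the design.

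The effect of uneven gaps comes from giving all divided differences the same weight. If $(A\mathbf f)_i^2$ is weighted by $nh_i$, then $h_i/n$ replaces $h_i^2$ in $W_B$. The first inequality in (4) then gives $R_n=O(n^{1/(2k+1)})$ for every design, and $q$ replaces $w$ in Theorem 1, so that $\chi$ disappears. Eilers (2003) uses divided differences in Whittaker smoothing of unequally spaced data, and Tibshirani (2022) compares weighted and unweighted penalties with smoothing splines. Formula (3) is the falling factorial expansion; see Wang, Smola and Tibshirani (2014).

For $k=1$, $A^tA$ is the Laplacian of a chain with resistances $h_i^2$. In that case the eigenvalue counts behind Theorems 1 and 2 are essentially those known for random resistor chains. See Alexander, Bernasconi, Schneider and Orbach (1981), Kawazu and Kesten (1984) and Faggionato (2012), who also uses bracketing. Kirichenko and van Zanten (2018) derive minimax bounds on graphs from assumed growth rates of Laplacian eigenvalues. Higher-order integration with respect to singular measures is studied by Lifshits, Linde and Shi (2006), and the partition argument in Lemma 3 follows Birman and Solomjak (1967). The risk formulas for irregular designs, the eigenvalue counts for divided differences of order $k\ge2$ on these designs, and Theorems 3 and 4 appear to be new.

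Two classical ideas enter Theorem 4. The exponential test functions in Lemma 5 follow the argument by which Brooks (1981) relates volume growth to the spectrum of the Laplacian. The upper bound is a discrete, higher-order form of the Poincaré inequality for the two-sided exponential distribution; see Bobkov and Ledoux (1997). Since both the loss and $\Omega$ involve only the design points, the designs in Theorem 4 are not proposed for estimating $f$ under integrated squared error.

The constant in Theorem 2 is identified through the limit of $EZ(\lambda)/\lambda$, but is not evaluated in closed form. Theorem 3 determines only the order of the largest risk, and its exact constant remains open.
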